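# Unraveling under Nearly Stable Clearinghouses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Livne showed that a few late entrants make a large assortative matching market without transfers unravel, even though its clearinghouse is stable. We determine how far the clearinghouse must depart from stability to prevent this. Each side has $n$ early agents and $k$ late entrants, whose types are independent with positive Lipschitz densities on compact intervals. The clearinghouse observes types and arrival dates and may randomize, but it must always pair agents whose ranks differ by at most $D$. For fixed $k$ and large fixed $D$, the least expected share of agents who want to match early when all others wait is $\exp(-\Theta(D\log D))$ as $n\to\infty$. With high probability, removing every such incentive requires $D$ of order $\log n/\log\log n$, and this order suffices. For $k=\lfloor n^\rho\rfloor$ with $0<\rho<1/2$, protecting all agents outside fixed top and bottom percentiles requires, with high probability, $D$ of order $k^{3/8}(\log n)^{1/4}$, and again this order suffices.

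## 1 Introduction

Clearinghouses are introduced to stop participants from contracting too early, and they are usually designed to produce stable matchings. Stability does not always achieve this purpose. Du and Livne (2010) study a market in which everyone agrees on the ranking of the other side, and a few agents arrive just before the central match. However thick the market, a typical pair of equally ranked agents prefers to match early with probability about one quarter. With one entrant per side, the market is also very likely to be *chaotic*: no arrangement of early matches is robust to pairwise deviations.

Both results assume an exactly stable clearinghouse. But the gains from early matching are tiny, and a designer might offset them by occasionally moving agents a few ranks. Does the negative result survive this freedom? If so, how much stability must be given up before everyone is willing to wait?

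To answer these questions we let the clearinghouse use any lottery over matchings, provided that partners are never more than $D$ ranks apart. We call $D$ its *displacement*. Up to a factor of two, this is the number of ranks that both members of a pair could gain by rematching afterwards. The stable clearinghouse has $D=0$. Throughout, types have positive Lipschitz densities on compact intervals, and the designer observes types and arrival dates.

Our main result concerns a market with $n$ early agents and a fixed number $k$ of entrants on each side. Every clearinghouse of bounded displacement leaves a positive share of agents wanting to match early. The smallest expected share is $\exp(-\Theta(D\log D))$ for large $D$. With high probability some pair wants to leave until $D$ reaches order $\log n/\log\log n$. At that order we construct a clearinghouse under which no pair wants to leave, so the market is not chaotic either.

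A second result lets $k$ grow as a power of $n$ below $\sqrt n$. Entrants then shift a typical agent's partner by about $k^{1/2}$ ranks, while his expected gain or loss from waiting is only about $k^{1/4}$ ranks. The displacement needed to protect the interior of the market is neither of these. It has order $k^{3/8}(\log n)^{1/4}$.

Roth and Xing (1994) document unraveling in many markets. Li and Rosen (1998) explain it by insurance, and Echenique and Pereyra (2016) by strategic complementarities. The closest work is Du and Livne (2010), from which we take the model, the example in Section 3, and the idea of reading incentives from the gaps between consecutive types. In a later version, Du and Livne (2016) show that on average at least a quarter of the agents want to match early, and that flexible transfers remove the problem. They keep the second-period matching stable. We rule out transfers and vary the matching.

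Other papers allow general mechanisms. Halaburda (2010) shows, in a model with similar preferences, that a Pareto-optimal mechanism must prevent unraveling. Arnosti, Immorlica and Lucier (2015) give a prior under which every mechanism is blocked by a pair who do not yet know their own preferences. Yenmez (2026) asks when an efficient, truthful clearinghouse needs a subsidy to deter early contracts, and leaves aside clearinghouses that distort the matching. We know of no earlier bound on the distortion that is needed.

Section 2 sets out the model and Section 3 works through a small market. Section 4 states the main theorem and outlines its proof. Section 5 treats many entrants, and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 The Basic Model

**Players.** In the first period there are $n$ men and $n$ women, the *incumbents*, with commonly known types $m_1<\dots<m_n$ and $w_1<\dots<w_n$. In the second period $k$ *entrants* arrive on each side. All types are independent, with distribution $F$ for men and $G$ for women. Each distribution has a positive Lipschitz density on a compact interval.

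**Preferences.** Every agent maximizes the expected type of his or her partner. There are no transfers and no discounting.

**Clearinghouses.** Given the incumbents' types, a *clearinghouse* assigns to each realization of the entrants' types a lottery over perfect matchings of the $n+k$ men and $n+k$ women. It has *displacement at most $D$* if the second-period ranks of partners always differ by at most $D$.

**Unraveling.** Let $U_i$ and $V_j$ be the expected types of the partners of incumbent man $i$ and incumbent woman $j$ when everyone waits.

**Definition 1.** Man $i$ and woman $j$ form an *unraveling pair* if $U_i<w_j$ and $V_j<m_i$.

There is no unraveling pair exactly when the empty early matching is pairwise stable in the sense of Du and Livne (2010). We study two functions of the incumbents' types:

- $N(D)$ is the least number of agents who belong to an unraveling pair, over all clearinghouses of displacement at most $D$.
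- $D^*$ is the least $D$ with $N(D)=0$.

The number $D^*$ is finite, since the designer can match the incumbents assortatively and the entrants with each other. "With high probability" means with probability tending to one as $n\to\infty$.

**Comments on Generality.**

- **Information.** The designer may use all types and arrival dates. This strengthens the lower bounds. The constructions do use this information.
- **Stability.** If the displacement is at most $D$, no man and woman can both gain more than $D$ ranks by rematching, since the higher ranked of the two gains at most $D$. Conversely, suppose no such pair exists and the man of second-period rank $i$ has the woman of rank $i-d$. Every woman above rank $i-d+D$ must then have another man of rank at least $i-D$. Counting gives $d\le 2D$, and the same holds with the sexes reversed.

## 3 Preventing Unraveling in a Small Market

Take $n=2$, $k=1$ and uniform types on $[0,1]$, with $m_1=w_1=2/5$ and $m_2=w_2=3/5$. Du and Livne show that this realization is chaotic under the stable clearinghouse. If everyone waits, then $U_1=V_1=49/125$ and $U_2=V_2=76/125$, so the lower couple wants to leave.

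With probability $8/25$, the entrants are both below $2/5$ or both above $3/5$. In that event, let the clearinghouse exchange the partners of the two incumbent couples with probability $1/8$. This moves $1/125$ from each upper agent to the lower agent of the same sex. Every incumbent now expects exactly the type of the equally ranked incumbent on the other side, so displacement one removes all unraveling.

The repair passes the lower couple's loss to the couple above. In a large market that couple may have nothing to spare, and the loss must be passed on again. We think of it as a *debt* that travels up the ranking. An exchange between agents of nearly equal types carries very little debt, so a tight cluster of agents is a bottleneck. The next section shows that such bottlenecks determine the order of $D^*$.

## 4 A Fixed Number of Entrants

**Theorem 1.** There are absolute constants $c,C>0$ such that the following hold for every fixed $k\ge1$ and all $F,G$ as in Section 2.

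1. For every fixed $D$ that is sufficiently large in terms of $k$,
$$D^{-5D}\le\liminf_{n\to\infty}\frac{\mathbb E N(D)}{2n}\le\limsup_{n\to\infty}\frac{\mathbb E N(D)}{2n}\le D^{-cD}.$$
2. For every $\epsilon>0$, with high probability,
$$\Big(\frac14-\epsilon\Big)\frac{\log n}{\log\log n}\le D^*\le C\,\frac{\log n}{\log\log n}.$$

Since $N(D)$ is nonincreasing, the first part gives a positive share for every fixed $D$. Unraveling is therefore a property of all clearinghouses within a bounded distance of stability. The second part shows how far this negative result extends, up to a constant factor.

### 4.1 Roadmap to the Proof of Theorem 1

**Step 1. A bottleneck.** Both lower bounds come from a tight cluster lying just above a wide gap.

**Lemma 1.** Put $R=2(D+k)$ and $p=16^{-k}$. Suppose that the incumbents of ranks $i,\dots,i+R$ lie strictly between the first and third quartiles of their distributions, and that
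$$w_{i+R}-w_{i+1}<\frac{2p}{R}(w_{i+1}-w_i),\qquad m_{i+R}-m_{i+1}<\frac{2p}{R}(m_{i+1}-m_i).$$
Then every clearinghouse of displacement at most $D$ has an unraveling pair with both ranks in $(i,i+R]$.

*Proof.* With probability $p$, all entrant men are in the top quartile and all entrant women are in the bottom quartile. There are then more men above $m_i$ than women above $w_i$, so one of these men gets a woman of type at most $w_i$. Her second-period rank is at most $i+k$. Hence he is an incumbent of rank in $(i,i+R/2]$.

It follows that some fixed man $a$ in this range gets a type at most $w_i$ with probability at least $2p/R$. His partner's second-period rank never exceeds $a+k+D\le i+R$. Thus
$$U_a\le w_{i+R}-\frac{2p}{R}(w_{i+1}-w_i)<w_{i+1}.$$
Symmetrically, some woman $b\in(i,i+R/2]$ has $V_b<m_{i+1}$. They form an unraveling pair. ∎

**Step 2. Carrying debts.** For the upper bounds we select small groups of couples, called *stations*, at distances of order $D$. Only their members meet entrants. Each station is compensated by matches with higher stations, which inherit its debts. The other agents are shifted in parallel, which creates no unraveling pair among them, and they absorb part of the debt as it passes.

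**Step 3. Keeping debts small.** Paying the men of one station costs the women of a higher one, at a random exchange rate. We send each debt along two routes so that the first-order fluctuations in these rates cancel. Apart from a small safety margin, the debt is then multiplied at each stage by the hyperbolic cosine of the fluctuations. It outgrows the capacity of a station with probability only $D^{-cD}$.

**Step 4. Closing the accounts.** Near the top of the market, entrants rarely disturb the ranking and the debts become very small. The last station is paid by the chance of meeting an entrant above it.

## 5 Many Entrants

We now let $k$ grow. For $0<\delta<1/2$, let $D^*_\delta$ be the least displacement of a clearinghouse under which no incumbent of rank in $[\delta n,(1-\delta)n]$ belongs to an unraveling pair.

**Theorem 2.** Let $F,G$ be as in Section 2, fix $\rho,\delta\in(0,1/2)$, and put $k=\lfloor n^\rho\rfloor$. There are constants $c,C>0$, independent of $n$, such that with high probability
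$$c\,k^{3/8}(\log n)^{1/4}\le D^*_\delta\le C\,k^{3/8}(\log n)^{1/4}.$$

The lower bound also applies to $D^*$, since $D^*\ge D^*_\delta$. The upper bound is proved only for $D^*_\delta$.

The exponent has a simple explanation. Under the stable clearinghouse, an agent's expected loss from waiting fluctuates by about $k^{1/4}$ ranks, and losses are correlated over about $k^{1/2}$ consecutive agents. A group can therefore have a total deficit of order $k^{3/4}$, and the worst group has a deficit of order $k^{3/4}\sqrt{\log n}$. A clearinghouse can bring only $O(D^2)$ ranks of utility into the group, because $O(D)$ matches cross its boundaries and each is displaced by at most $D$. The Appendix shows that the deficit must be covered, and that a capacity of this order is enough.

## 6 Conclusion

In the market of Du and Livne, no bounded departure from stability removes unraveling. With a fixed number of entrants, a slowly growing departure does, and we have found its order. With $n^\rho$ entrants, $0<\rho<1/2$, the necessary departure is a power of $n$.

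Our constructions make waiting pairwise stable, but they do not exclude other stable arrangements. We leave open the sharp constants, the protection of the extreme percentiles in Theorem 2, and whether a designer who cannot observe arrival dates can do as well.

## 7 Appendix

### 7.1 Preliminaries

Let $\xi_1,\dots,\xi_{n+1},\zeta_1,\dots,\zeta_{n+1}$ be independent exponential variables of mean one. Put $M_i=\xi_1+\dots+\xi_i$ and $W_i=\zeta_1+\dots+\zeta_i$. We may take $F(m_i)=M_i/M_{n+1}$ and $G(w_i)=W_i/W_{n+1}$ (Pyke, 1965). The *score* of a man of type $m$ is $M_{n+1}F(m)$, and that of a woman of type $w$ is $W_{n+1}G(w)$. Entrants' scores are uniformly distributed.

We use four standard results.

- *Bernstein's inequality.* If the $X_i$ are independent and centered with $\mathbb E e^{|X_i|/b}\le2$, then $\mathbb P(|\sum a_iX_i|\ge bx)\le2\exp(-c\min\{x^2/\sum a_i^2,\ x/\max|a_i|\})$.
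- *Berry–Esseen.* If a sum of independent centered $X_i$ has variance $s^2$, its standardized distribution function is within $Cs^{-3}\sum\mathbb E|X_i|^3$ of the normal one.
- *The local limit theorem.* If $X$ is a sum of independent Bernoulli variables, with mean $\mu$ and variance $s^2$, then for every integer $j$, $s\,\mathbb P(X=j)$ is within $C/s$ of the standard normal density at $(j-\mu)/s$.
- *Birkhoff–von Neumann.* A doubly stochastic matrix is an average of permutation matrices supported on its positive entries.

By the last result it suffices, as in Hylland and Zeckhauser (1979), to specify the probability, or *mass*, of each pair in each realization.

By Bernstein's inequality, with high probability
$$|M_j-M_i-(j-i)|+|W_j-W_i-(j-i)|\le C\big(\sqrt{(j-i)\log n}+\log n\big)\quad\text{for all }i<j. \tag{1}$$
Our deterministic arguments assume (1). Probabilities of other events are computed unconditionally.

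By the assumptions on $F$ and $G$, the derivative of type with respect to score varies by a factor
$$1+O(r/n)\quad\text{over any range of scores of length } r. \tag{2}$$
Notation introduced in Section 7.2 or 7.3 is local to that section.

### 7.2 Proof of Theorem 1

#### 7.2.1 The lower bounds

Let $D\le\log n$. The middle third of the ranks contains at least $n/(4R)$ disjoint windows $(i,i+R]$. By (1) and (2), Lemma 1 applies to such a window if
$$\zeta_{i+2}+\dots+\zeta_{i+R}<(p/R)\zeta_{i+1}$$
and the same holds for $\xi$. These events are independent across windows, and each has probability
$$\pi=(1+R/p)^{-2(R-1)}=D^{-(4+o(1))D}\qquad(D\to\infty).$$
For fixed $D$ this gives $\mathbb EN(D)\ge n\pi/(2R)-o(n)$, which is the lower bound in part 1. For $D=\lfloor(1/4-\epsilon)\log n/\log\log n\rfloor$ we have $n\pi/R\to\infty$, which gives the lower bound in part 2.

#### 7.2.2 The clearinghouse

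Let $L\le\log n$ be a multiple of $8$, sufficiently large in terms of $k$. Put
$$g=\lceil L^{1/5}\rceil,\qquad \eta=L^{-1/2},\qquad T=\lceil L^{1/4}\rceil,\qquad \Lambda=L^\gamma .$$
The exponents in factors $\Lambda^{O(1)}$ below are absolute. We choose the absolute constant $\gamma>0$ so small that all these factors are at most $L^{1/100}$, and we assume $\Lambda\ge2k$. Let $K$ be a large absolute integer, fixed in Section 7.2.5.

**Stations and links.** An interval of ranks $(i,j]$ has length $j-i$, men's *width* $M_j-M_i$ and women's width $W_j-W_i$. Its two *stretches* are its widths divided by its length. It is *long* if its length is at least $L/8$.

Let $S$ be the largest integer with $4SL+L\le n-KL$. For $s=0,\dots,2S$, take $\lfloor L/3g\rfloor$ disjoint intervals of length $3g$ in $(2sL,2sL+L]$. The one with the least sum of widths is the $s$th *run*. Its middle $g$ ranks form *station* $s$, whose members are *hubs*. Let $i_s$ be the lowest rank of the station.

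The ranks between consecutive stations form a *segment*. Couples below the first station or above the last are always matched by rank. We count these as two further segments.

*Link* $r$ consists of stations $2r,2r+1,2r+2$ and the two segments between them. It is *regular* if all long intervals in $(4rL,4rL+5L]$ have stretches in $[1/\Lambda,\Lambda]$. It is *calm* if these stretches lie in $[0.99,1.01]$. The three runs of a regular link have widths at most $Z=7g\Lambda$.

**Three kinds of matches.**

1. An *up-jump* of mass $u$ between two stations spreads mass $u$ evenly over pairs of a lower hub man and an upper hub woman. A *down-jump* does the same for lower hub women and upper hub men.

2. A *walk* of size $h=a+q$ on a segment, with $a$ an integer and $0\le q<1$, puts mass $1-q$ on the pairs (man $i$, woman $i+a$) and mass $q$ on the pairs $(i,i+a+1)$. It uses those pairs that have a member in the segment. A member outside the segment is replaced by a uniformly chosen hub of the same sex, among the $\lceil2|h|\rceil$ nearest to the segment on that side. Each hub receives mass at most $1/2$ in this way.

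3. An entrant woman is *assigned* to the highest station $s$ with $W_{i_s}$ at most her score, or to station $0$ if there is none. She is matched with a uniformly chosen hub man there. Entrant men are treated symmetrically.

For a segment between stations, let $z$ be the number of entrant women minus the number of entrant men assigned above it. The *flow* across the segment is the mass of up-jumps over it, minus the mass of down-jumps, plus $h$. We will make the flow equal to $z$ in every realization.

We keep accounts of expected gains and losses for each sex at each station, valuing the hubs of station $s$ at the reference scores $M_{i_s}$ and $W_{i_s}$. Suppose two stations are separated by men's width $A$ and women's width $B$. An up-jump of mass $u$ gains $uB$ for the lower men and loses $uA$ for the upper women. A down-jump of mass $d$ gains $dA$ for the lower women and loses $dB$ for the upper men. An entrant contributes his or her score minus the reference score. Walks are left out of the accounts.

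**Operating a link.** Let $A_1,B_1$ be the men's and women's widths of $(i_{2r},i_{2r+1}]$, and let $A_2,B_2$ be those of $(i_{2r+1},i_{2r+2}]$. Put $A=A_1+A_2$ and $B=B_1+B_2$. To pay $x>0$ to the men and $y>0$ to the women of the bottom station, set
$$u=\frac{x}{2B},\quad d=\frac{y}{2A},\quad u_1=\frac{x}{2B_1},\quad d_1=\frac{y}{2A_1},$$
$$u_2=(1+\eta)\frac{d_1B_1}{B_2},\qquad d_2=(1+\eta)\frac{u_1A_1}{A_2}.$$
Let $\kappa_r\le2k$ be the expected number of entrants assigned to stations $2r$ and above. We will ensure that
$$u_1,u_2,d_1,d_2\ge\kappa_r. \tag{3}$$

Between the bottom and top stations, use *direct* up- and down-jumps of masses $u$ and $d$. Across segment $j\in\{1,2\}$ of the link, use an up-jump of mass $u_j+z^+-\mathbb Ez^+$, a down-jump of mass $d_j+z^--\mathbb Ez^-$, and a walk of size
$$h=(d+d_j-\mathbb Ez^-)-(u+u_j-\mathbb Ez^+).$$
The masses are nonnegative by (3), and the flow is $z$. The walk does not depend on the entrants.

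The bottom station gains $(x,y)$. At the middle station, each sex gains from jumps $1+\eta$ times what it loses. To express the losses of the top station, define
$$e^\alpha=\frac AB,\qquad e^\beta=\frac{A_1B_2}{B_1A_2},\qquad \psi=\frac{\alpha+\beta}2,\qquad \varphi=\frac{\beta-\alpha}2,$$
and define the *level* of the link by
$$t=\frac{xe^\psi+ye^{-\psi}}{2L}.$$
The top men and top women lose, respectively,
$$dB+d_2B_2\le(1+\eta)\frac{ye^{-\alpha}+xe^\beta}2=(1+\eta)Lte^{\varphi},$$
$$uA+u_2A_2\le(1+\eta)\frac{xe^{\alpha}+ye^{-\beta}}2=(1+\eta)Lte^{-\varphi}.$$
Both bounds depend on $(x,y)$ only through $t$. This is the purpose of using two routes.

**Absorbing debt.** If this link and the next are calm, put $\varepsilon=\min\{u,d,1/200\}$. Otherwise put $\varepsilon=0$ and make no change. Add $\varepsilon/6$ to both direct jumps, which leaves the flows unchanged.

Let $a+q$ be the size of the walk on the upper segment, and suppose first that $q\le1/2$. Let $J=(i_{2r+2}-L/4,\ i_{2r+2}-L/8]$. For each $i\in J$, remove mass
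$$\varepsilon_i=\varepsilon\xi_i\Big/\sum_{j\in J}\xi_j$$
from the pair $(i,i+a)$ and from the direct up-jump, and exchange partners. Man $i$ now gets a top hub woman, and woman $i+a$ gets a bottom hub man.

Man $i$ gains. The woman's expected partner score exceeded $M_{i-1}$ by $(1-q)\xi_i\ge\xi_i/2$. Since $A\le5.05L$ and $\sum_J\xi_j\ge0.99L/8$, it falls by at most $\varepsilon_iA\le\xi_i/4$. By (2), she still has $V_{i+a}\ge m_{i-1}$.

The rerouted agents have scores within $0.26L$ of the top station's reference scores, and $0.26L\le\min(A,B)/6$. So the bottom station still gains at least $(x,y)$, and the top station loses at most
$$X=(1+\eta)Lte^\varphi+\frac{\varepsilon B}6,\qquad Y=(1+\eta)Lte^{-\varphi}-\frac{2\varepsilon A}3 .$$

If $q>1/2$, reverse the roles of the sexes, using the direct down-jump and the pairs $(j-a-1,j)$ with $j\in J$. The rerouted men keep $U_{j-a-1}\ge w_{j-1}$. The corrections in $X$ and $Y$ become $-2\varepsilon B/3$ and $+\varepsilon A/6$.

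In all cases $\varepsilon B\le dB\le Lte^\varphi$ and $\varepsilon A\le uA\le Lte^{-\varphi}$. Hence the *debts* $X$ and $Y$ are within a factor $3$ of $Lte^\varphi$ and $Lte^{-\varphi}$, respectively.

**Choosing the payments.** Proceed upward through the links.

- If link $r-1$ was operated and left debts $(X,Y)$, set $(x,y)=\theta(X,Y)$, with the least $\theta\ge1+\eta$ that satisfies (3).
- Otherwise, and for $r=0$, take the least $x=y$ that satisfies (3).

Call link $r$ a *reset* in the second case, or if $\theta>1+\eta$. *Operate* it if it is regular and its level satisfies $t_r\le L^{1/10}$. Otherwise *skip* it: across each of its segments use only jumps of masses $z^+$ and $z^-$, with $h=0$.

On a regular link, $x/y$ is within a factor $\Lambda^{O(1)}$ of one. Consequently:

$(*)$ Each of $u,d,u_j,d_j,x/L,y/L$ is within a factor $\Lambda^{O(1)}$ of $t_r$, and a reset has $t_r\le\Lambda^{O(1)}\kappa_r$. If links $r-1$ and $r$ are calm, these factors are absolute constants.

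In particular, all jump masses and walk sizes that we use are $o(g)$.

If link $r+1$ is not a reset, substituting $(X,Y)$ into the definition of its level gives
$$t_{r+1}\le(1+\eta)^2\cosh(\varphi_r+\psi_{r+1})\,t_r-\varepsilon_r/2. \tag{4}$$
For the last term, note that $\varepsilon_r>0$ implies $|\psi_{r+1}|\le0.031$, $A,B\ge2.97L$ and $A/B\in[0.98,1.021]$. By $(*)$, if link $r$ is operated and links $r-1,r,r+1$ are calm, then
$$\varepsilon_r\ge c\min\{t_r,1\}. \tag{5}$$

**Completing the matching.** All agents other than hubs now have total mass one. At a station, let $f_i$ and $f_i'$ be the masses given so far to hub man $i$ and hub woman $i$. Each is at most $1/2+o(1)$.

The difference $\sum f_i-\sum f_i'$ equals the flow above the station minus the flow below it, plus the entrant women minus the entrant men assigned to it. By the definition of $z$ this is zero. Write $f$ for the common sum. Give the pair $(i,i)$ mass $1-\max(f_i,f'_i)$, and match the remaining mass arbitrarily within the station. The result is doubly stochastic.

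All partners are within $O(L)$ places of each other in the incumbents' ranking. The displacement is therefore at most $C_1L$, with $C_1$ absolute.

#### 7.2.3 Incentives

Call a station *solvent* if all links containing it are operated. For the last station, require also that entrants bring its men and women gains of at least $2X$ and $2Y$, where $X,Y$ are the last link's debts.

**Lemma 2.** At a solvent station, every hub has $U_i\ge w_i$ or $V_i\ge m_i$, according to sex. If the segment just above has $|h|>1/2$, every hub expects at least the highest type of the other sex in the run.

*Proof.* Consider the men. Let $\Gamma$ be their total gain in the accounts, and let $t$ be the largest level of a link containing the station. By construction their losses are at most $\Gamma/(1+\eta)$. This includes station $0$, whose only losses come from entrants below it and total at most $kW_L^2/W_{n+1}=o(1)$. By $(*)$ and the bounds on debts,
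$$\Gamma\ge\Lambda^{-O(1)}tL,\qquad \mathbb Ef+2|h|\le\Lambda^{O(1)}t .$$

Each hub man has a share $1/g$ of the accounts. The probability that he is not matched with the woman of his own rank is at most $\mathbb Ef$. His walk partners and partners within the station lie in the run, and $W_i$ exceeds the reference score by at most $Z$. Hence his expected partner score exceeds $W_i$ by at least
$$\frac{\eta\Gamma}{(1+\eta)g}-Z\,\mathbb Ef\ \ge\ \frac{\eta\Gamma}{2g}+2|h|Z .$$
The inequality holds because $\eta L/g$ has order $L^{3/10}$, while $Z=7g\Lambda$.

The term $\eta\Gamma/(2g)$ covers the distortion (2), which changes each gain or loss by a factor $1+O(n^{-1/2})$. Finally, $2|h|Z\ge Z$ when $|h|>1/2$. The women are treated in the same way. ∎

**Lemma 3.** Every unraveling pair lies within $O(L)$ ranks of a station that is not solvent.

*Proof.* Everyone is matched within $O(L)$ ranks, so the members of an unraveling pair are $O(L)$ ranks apart. Suppose all stations near them are solvent.

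Consider man $i$ and woman $j$ in the same segment, with walk $a+q$. If $j\le i+a$, then $U_i\ge w_j$. Otherwise $i\le j-a-1$, and $V_j\ge m_i$. Absorption was designed to preserve these inequalities.

By Lemma 2, a hub refuses everyone of equal or lower rank. An agent in a segment refuses everyone below the station beneath that segment. It remains to consider a hub and an agent in the segment just above.

If $|h|\le1/2$, the segment agent expects at least the type one rank below his or her own, and refuses the hub. If $|h|>1/2$, the hub refuses everyone in the run. Agents above the run are more than $g$ ranks above the station and fall at most $|h|+1$ ranks, so they refuse the hub. ∎

#### 7.2.4 Links are rarely skipped

Recursion (4), with its resets, resembles the queueing recursion of Lindley (1952). We bound it by looking back to the last low level.

**Lemma 4.** Each link is skipped with probability at most $L^{-c_1L}$, where $c_1>0$ is absolute.

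*Proof.* Put $I(s)=s-1-\log s$ and $\lambda=(\log\Lambda)/24$. Call link $r$ *tame* if, for every family of at most $2T+2$ disjoint long intervals of ranks in $(4(r-T)L,\ 4rL+5L]$, the sum of $I$ over all their stretches is at most $\lambda$.

A stretch $s$ of an interval of length $\ell$ is an average of $\ell$ exponentials. Chernoff's bound gives $\mathbb P(\ell I(s)\ge v)\le2e^{-v}$, so $\mathbb Ee^{\ell I(s)/2}\le3$. Stretches in a family are independent, and there are $e^{O(T\log L)}$ families. Thus
$$\mathbb P(\text{link } r\text{ is not tame})\le\exp\big(O(T\log L)-\lambda L/16\big)\le L^{-c_1L}.$$
Because all families are covered, the adaptive choice of stations causes no difficulty.

Suppose link $r$ is tame. Then links $r-T,\dots,r$ are regular, as far as they exist. Only $O(\lambda)$ of them fail to be calm: each such link supplies an interval with $I$ bounded below, and the intervals for links of equal parity are disjoint.

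Comparing derivatives gives $\log\cosh v\le2I(e^v)$ and $\log\cosh6v\le36\log\cosh v$. The quantity $\varphi_j+\psi_{j+1}$ is half a signed sum of the logarithms of twelve stretches. These belong to the two halves and the whole of links $j$ and $j+1$. By convexity, $\log\cosh(\varphi_j+\psi_{j+1})$ is at most six times the sum of $I$ over these stretches. The halves form one disjoint family, the whole links form another, and each stretch is used at most twice. Therefore
$$\prod_{r-T\le j<r}(1+\eta)^2\cosh(\varphi_j+\psi_{j+1})\le(1+\eta)^{2T}e^{24\lambda}\le2\Lambda .$$
Every factor in this product is at least one.

If some link in $(r-T,r]$ is a reset or has level at most one, iterate (4) from the last such link. This gives $t_r\le\Lambda^{O(1)}\le L^{1/10}$, so link $r$ is operated. This case includes $r<T$.

Otherwise links $r-T,\dots,r-1$ are all operated, and (4) and (5) give
$$t_r\le2\Lambda L^{1/10}-c\,(T-O(\lambda))<0,$$
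which is impossible. ∎

By Lemmas 3 and 4, $\mathbb EN(C_1L)\le O(nL^{-c_1L})+O(L)+o(n)$. Taking the largest admissible $L$ with $C_1L\le D$ proves the upper bound in part 1.

#### 7.2.5 The top of the market

Now take $L\sim(2/c_1)\log n/\log\log n$. By Lemma 4, with high probability no link is skipped. It remains to show that the last station is solvent.

With high probability, all long intervals among the top $10L\log^2n$ ranks have stretches within $L^{-1/3}$ of one. Indeed, there are $(\log n)^{O(1)}$ such intervals, and each fails with probability $O(e^{-cL^{1/3}})$. On the last $\lceil\log^2n\rceil$ links, the multiplier in (4) is then $1+O(\eta)$. Since $t_r\le L^{1/10}$, (4), (5) and $(*)$ give
$$t_{r+1}\le\max\{C\kappa_{r+1},\ t_r-c\min(t_r,1)\}.$$

For the $j$th link from the end, $\kappa=O(k(K+j)L/n)=o(1)$. The level therefore drops below one within $O(L^{1/10})$ links, and then contracts geometrically between resets. The last level is at most
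$$\max_{j\ge0}\,O\big(k(K+j)L/n\big)(1-c)^j+(1-c)^{(\log^2n)/2}=O(kKL/n).$$
So the last debts are $O(kKL^2/n)$, with an implied constant independent of $K$.

With high probability, the range of scores above the last station has length $H\ge KL/2$ on each side. Entrant women therefore bring its men a gain of
$$\frac{kH^2}{2W_{n+1}}\ge\frac{kK^2L^2}{9n},$$
and entrant men do likewise for its women. For a large absolute $K$, these gains exceed twice the debts. All stations are then solvent, and Lemma 3 gives $D^*\le C_1L$. ∎

### 7.3 Proof of Theorem 2

Put $\sigma=\sqrt k$. The notation $\tilde O$ hides powers of $\log n$, and constants may depend on $\rho$ and $\delta$. Note that $k^2/n$ tends to zero as a power of $n$.

We work on the ranks in $[\delta n/2,(1-\delta/2)n]$. The constructions may fail within $O(k)$ ranks of the ends of this range. This is harmless, since the members of an unraveling pair will be $O(k)$ ranks apart.

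Write $\bar U_i$ and $\bar V_j$ for expected partner *scores*, with a superscript $0$ for the stable clearinghouse. All partners considered are within $O(k)$ ranks. By (2), the scores of the types $U_i$ and $V_j$ are $\bar U_i+o(1)$ and $\bar V_j+o(1)$.

#### 7.3.1 Payoffs under the stable clearinghouse

Let $\Delta_i$ be the number of entrant men minus the number of entrant women with percentile at most $i/n$. Its distribution is symmetric. Define
$$c_i(t)=\mathbb E(\Delta_i-|t|)^+,\qquad \Phi_i=\sum_{|t|\le k}c_i(t)(\zeta_{i+1+t}-1),\qquad e_i=\Phi_i-\Phi_{i-1}.$$
Define $\Psi_i$ and $e_i'$ in the same way from $\xi$. Hoeffding's bound $\mathbb P(\Delta_i\ge t)\le e^{-t^2/2k}$ gives $c_i(t)\le C\sigma e^{-|t|/\sigma}$. The central limit theorem gives $c_i(t)\ge c\sigma$ for $|t|\le\sigma$.

**Lemma 5.** With high probability, uniformly in $i$ and in $1\le|i-j|\le\sigma$,
$$\bar U_i^0=W_i+e_i+o(1),\qquad |\Phi_i|\le Ck^{3/4}\sqrt{\log n},$$
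$$e_i=\tilde O(k^{1/4}),\qquad e_i-e_j=\tilde O(|i-j|^{1/2}).$$
The same holds for $\bar V^0,M,\Psi,e'$.

*Proof.* Let $\tilde\Delta_i$ be the number of entrant men below $m_i$ minus the number of entrant women below $w_i$. By (1), $\mathbb E|\tilde\Delta_i-\Delta_i|=\tilde O(k/\sqrt n)$.

Man $i$'s stable partner is $\tilde\Delta_i$ places above woman $i$ in the second-period order. She lies between incumbents $i+\tilde\Delta_i-\nu$ and $i+\tilde\Delta_i+\nu$, where $\nu$ counts the entrant women between $w_{i-k}$ and $w_{i+k}$. We have $\mathbb E\nu=O(k^2/n)$, and all gaps are $O(\log n)$. Taking expectations over the entrants,
$$\bar U^0_i-W_i+o(1)=\mathbb EW_{i+\Delta_i}-W_i=\sum_{t\ge1}\mathbb P(\Delta_i\ge t)(\zeta_{i+t}-\zeta_{i+1-t}).$$
The sum equals $\Phi_i-\Phi_{i-1}$ if the coefficients $c_i$ are used in both terms. Since $|c_i(t)-c_{i-1}(t)|\le\mathbb E|\Delta_i-\Delta_{i-1}|\le2k/n$, it is $e_i+o(1)$.

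The bound on $\Phi_i$ follows from Bernstein's inequality, as $\sum_tc_i(t)^2=O(\sigma^3)$. The last two bounds follow by applying (1) to $\mathbb EW_{i+\Delta_i}-W_i$, using $\mathbb E\Delta_i=0$, $\mathbb E|\Delta_i|\le\sigma$ and $\mathbb E|\Delta_i-\Delta_j|\le2k|i-j|/n$. ∎

#### 7.3.2 The lower bound

Let $D=\lfloor c_2k^{3/8}(\log n)^{1/4}\rfloor$ and $H=\lceil\sigma\log n\rceil$. Suppose a clearinghouse of displacement at most $D$ has no unraveling pair with both ranks in $J=(s,s+H]$.

We first bound the utility it can bring into $J$. In any of its matchings, the partners of the lowest $v$ men are the lowest $v$ women, except that at most $D$ women of ranks in $(v-D,v]$ are replaced by women of ranks in $(v,v+D]$. By (1), their total score exceeds its value in the stable matching by between $0$ and $4D^2$. So any set of consecutive men gains at most $4D^2$.

Each man's partner score changes by at most $2D$, and the expected number of entrants between the men of $J$ is $o(1)$. Thus
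$$\sum_{i\in J}(\bar U_i-\bar U_i^0)\le5D^2, \tag{6}$$
and likewise for women.

Let $a_i=\max\{j:w_j\le U_i\}$ and $b_j=\max\{i:m_i\le V_j\}$. Since $|\bar U_i-W_i|\le3D$, (1) gives
$$|a_i-i|\le4D,\qquad a_i-i=\bar U_i-W_i+\tilde O(\sqrt D),$$
and similarly for $b_j$. Every $(i,j)\in J^2$ satisfies $j\le a_i$ or $i\le b_j$. Hence
$$H^2\le\sum_{i\in J}\big[(a_i-s)^++(b_i-s)^+\big]\le\sum_{i\in J}\big[(a_i-i)+(b_i-i)\big]+H(H+1)+32D^2 .$$
Combining this with (6), Lemma 5 and $H\sqrt D=\tilde O(k^{11/16})$ yields
$$Q_s:=(\Phi+\Psi)_{s+H}-(\Phi+\Psi)_s\ge-42D^2-o(k^{3/4}). \tag{7}$$

Now $Q_s$ is a linear combination of independent centered exponentials. Its coefficients are $O(\sigma)$, and at least $\sigma$ of them have absolute value at least $c\sigma$. Its standard deviation is therefore at least $ck^{3/4}$, and the Berry–Esseen error is $O(k^{-1/4})$. The normal tail beyond $\frac12\sqrt{\log k}$ has mass $k^{-1/8-o(1)}$. So
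$$\mathbb P\big(Q_s\le-c_3k^{3/4}\sqrt{\log n}\big)\ge k^{-1/7}$$
for some $c_3>0$.

Values of $s$ spaced $4k$ apart give independent $Q_s$, and order $n/k\ge k$ of these windows fit in $[\delta n,(1-\delta)n]$. With high probability one of them has the displayed deficit. If $42c_2^2<c_3$, this contradicts (7). Hence $D^*_\delta>D$.

#### 7.3.3 Implementing transfers of utility

For the upper bound, let $D$ be the least power of two with $D\ge C_2k^{3/8}(\log n)^{1/4}$.

**Lemma 6.** Let the sequences $R,R'$ have increments $r_i=R_i-R_{i-1}$ and $r'_i=R'_i-R'_{i-1}$. Suppose that, uniformly in $i$,
$$|R_i|,|R'_i|\le C_3k^{3/4}\sqrt{\log n},\qquad r_i,r'_i=\tilde O(k^{3/10}),\qquad R_i-R'_i=\tilde O(k^{5/8}).$$
If $C_2$ is large enough in terms of $C_3$ and $\delta$, some clearinghouse of displacement at most $2D$ has
$$\bar U_i=\bar U^0_i+r_i+\tilde O(k^{1/8}),\qquad \bar V_i=\bar V^0_i+r'_i+\tilde O(k^{1/8}).$$

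*Proof.* We write the desired changes as transfers over a few fixed distances, and realize each transfer by exchanges of partners.

Let $(Sx)_i=x_{i-1}$, and let $A_d=(1+S+\dots+S^{d-1})/d$ be the moving average. With $d$ ranging over $1,2,4,\dots,D/2$, put
$$x^{D+d}=\tfrac12A_dr,\qquad x^D=R/D-\tfrac12\sum_dS^dA_dr .$$
We have the identities
$$A_d-A_{2d}=\tfrac12(1-S^d)A_d,\qquad A_Dr=(1-S^D)R/D,$$
$$1-S^d=(1-S^{D+d})-(1-S^D)S^d.$$
They give $r_i=\sum_v(x^v_i-x^v_{i-v})$, where $v$ ranges over $D$ and the numbers $D+d$. Define $y^v$ in the same way from $R'$.

Add a constant $X_v$ to both $x^v$ and $y^v$, which does not affect this representation. Take $X_D=8C_3k^{3/4}\sqrt{\log n}/D$, and $X_v=k^{1/3}$ for $v>D$. All entries are now within $X_v/4$ of $X_v$.

Fix $v$ and drop the superscript. Divide the ranks into blocks of length $\lceil\sigma\rceil$. We want each block to satisfy
$$\sum_ix_i(M_{i+v}-M_i)=\sum_jy_j(W_{j+v}-W_j). \tag{8}$$
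The block averages of $x$ and $y$ differ by $\tilde O(k^{1/4})$. This is because $(R-R')/D=\tilde O(k^{1/4})$, while block sums of $A_dr$ and $A_dr'$ telescope to $\tilde O(k^{3/4})$. By (1), the widths in (8) are $v(1+\tilde O(k^{-3/16}))$. So the two sides differ by $\tilde O(\sigma vk^{1/4})$.

We obtain (8) by adding, to the sequence on the smaller side, a tent function of height $\tilde O(k^{1/4})$ that vanishes at the ends of the block. The tents have slope $\tilde O(k^{-1/4})$, so they change $x_i-x_{i-v}$ and $y_i-y_{i-v}$ by $\tilde O(k^{1/8})$. All entries remain in $[X_v/2,2X_v]$.

Let $Q$ be the common value in (8). For $i,j$ in the block, put
$$\tau_{ij}=x_iy_j/Q=O\big(X_v/(\sigma v)\big).$$
Let $E_{ij}$ be the event that no entrant falls within $k$ incumbent ranks of $i$, and that $\tilde\Delta_i=j-i$. The first condition has probability $1-o(1)$. Given it, $\tilde\Delta_i$ is a difference of independent binomials, with mean $o(1)$ and variance of order $k$. The local limit theorem gives $\mathbb P(E_{ij})\ge c/\sigma$.

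On $E_{ij}$, the stable matching contains the couples $(i,j)$ and $(i+v,j+v)$, exactly $v$ ranks apart. Exchange their partners with mass $\tau_{ij}/\mathbb P(E_{ij})=O(X_v/v)$. In any realization, a couple takes part in at most two exchanges for each $v$. Moreover,
$$\sum_vX_v/v\le8C_3/C_2^2+o(1).$$
For large $C_2$, less than unit mass is removed from each couple, so the resulting matrix is doubly stochastic.

In expectation, these exchanges move $\sum_j\tau_{ij}(W_{j+v}-W_j)=x_i$ from man $i+v$ to man $i$. They move $\sum_i\tau_{ij}(M_{i+v}-M_i)=y_j$ from woman $j+v$ to woman $j$. Summing over the $O(\log n)$ distances proves the lemma. ∎

#### 7.3.4 Payoffs that prevent unraveling

It remains to find target payoffs that admit no unraveling pair and leave room for the error in Lemma 6. Put
$$\ell=\lceil k^{3/10}\rceil,\qquad \Theta=\tfrac12A_D(\Phi-\Psi),\qquad h_i=\Theta_i-\Theta_{i-1}.$$
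By Lemma 5, $h_i=\tilde O(k^{1/4})$ and $h_i-h_{i-1}=\tilde O(D^{-1/2})$. So $h$ varies by $o(k^{1/8})$ over $O(\ell)$ ranks.

**Tiers.** Let $\alpha_t=t\ell$ and $\beta_t=t\ell+\lfloor h_{t\ell}\rfloor$. *Tier* $t$ consists of the men in $(\alpha_{t-1},\alpha_t]$ and the women in $(\beta_{t-1},\beta_t]$. Each tier favors one sex.

- If it favors men, its men have target score $W_{\beta_t}$ and its women have target $M_{\alpha_{t-1}}$.
- If it favors women, the targets are $W_{\beta_{t-1}}$ and $M_{\alpha_t}$.

If all agents exceed their targets by one, there is no unraveling pair. Across tiers the member of the higher tier refuses, and within a tier the favored member refuses.

**Choosing the favored sex.** Group the tiers into consecutive pairs. In each pair, one tier will favor men and the other women, which leaves two options. To choose between them, temporarily set $\beta=\alpha$. Define the men's *cost* as the sum of target minus $W_i$ over the men $i$ of the two tiers, and the women's cost as the sum of target minus $M_j$.

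Under either option, each cost has mean $-\ell$. It is a linear form in the $2\ell$ gaps of the two tiers, with coefficients $O(\ell)$. If $b$ is the rank separating the tiers, the total costs of the two options differ by
$$\ell\,(2W_b-W_{b-\ell}-W_{b+\ell})-\ell\,(2M_b-M_{b-\ell}-M_{b+\ell}).$$
By the central limit theorem, this has expected absolute value of order $\ell^{3/2}$. Choose the cheaper option. By symmetry between $\xi$ and $\zeta$, each sex then has expected cost at most $-c\ell^{3/2}$.

The costs divided by $\ell^{3/2}$ are independent across pairs and have uniformly exponential tails. Group the pairs into *batches* of $\lceil\log^2n\rceil$. By Bernstein's inequality, with high probability the average cost per agent is at most $-c\sqrt\ell$, for each sex in every batch.

**Restoring the shift.** Keep these choices and return to the true $\beta_t$. Let $T_i$ and $T'_j$ be the targets of man $i$ and woman $j$. By (1), shifting a rank by $\lfloor h\rfloor$ changes its score by $h+\tilde O(k^{1/8})$. So $T_i-W_i-h_i$ is within $\tilde O(k^{1/8})$ of man $i$'s term in the unshifted cost.

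For woman $j$ in tier $t$, compare $T'_j-M_j+h_j$ with the unshifted term of woman $j-\lfloor h_{t\ell}\rfloor$. This pairs off all but $O(k^{1/8})$ terms of the tier, with error $\tilde O(k^{1/8})$ each. The unpaired terms are $O(\ell)$ each. Since $\sqrt\ell\ge k^{3/20}$ and $3/20>1/8$, both batch averages remain at most $-c\sqrt\ell$, with a smaller $c$.

We can therefore write
$$p_i=T_i-W_i-h_i+s_i,\qquad p'_j=T'_j-M_j+h_j+s'_j,$$
where $s_i,s'_j\ge c\sqrt\ell$ are constant on each batch, $p$ sums to zero over the men of each batch, and $p'$ sums to zero over its women. These sequences are $O(\ell)$, so their partial sums $P,P'$ are $\tilde O(\ell^2)=\tilde O(k^{3/5})$.

**Applying Lemma 6.** Set
$$R=P+\Theta-\Phi,\qquad R'=P'-\Theta-\Psi .$$
The first two hypotheses of Lemma 6 hold by Lemma 5, with $C_3$ independent of $C_2$. The third holds because
$$R-R'=P-P'+(A_D-1)(\Phi-\Psi)=\tilde O(k^{3/5}+Dk^{1/4})=\tilde O(k^{5/8}).$$
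The resulting clearinghouse gives
$$\bar U_i=W_i+e_i+(p_i+h_i-e_i)+\tilde O(k^{1/8})=T_i+s_i+\tilde O(k^{1/8})\ge T_i+1,$$
and likewise $\bar V_j\ge T'_j+1$. Hence $D^*_\delta\le2D$ with high probability. ∎
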